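# Minimax Estimation of Causal Effects in Clustered Observational Studies: Cluster Size Counts Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy is assigned to whole clusters, analysts usually remove confounding by matching or reweighting individual units. Suppose there are $R$ clusters of $n$ units, $d$ covariates of which $q$ are cluster-level, and an outcome regression of smoothness $\beta$. The spacing between units suggests an unavoidable bias of order $(Rn)^{-\beta/d}$. We show that this barrier can be broken. Under overlap between clusters, with no smoothness of the propensity score or the covariate distributions, the minimax rate for the average treatment effect is, up to subpolynomial factors,
$$R^{-1/2}+R^{-\beta/q}+(Rn)^{-\beta/d}\,n^{-\min(\beta/d,\,1/4)}.$$
For $\beta\le d/4$ the last term is $(Rn^2)^{-\beta/d}$, and the cluster size needed for root-$R$ estimation falls to the square root of what is needed under overlap between units alone. The rate is attained by a polynomial-time estimator that adapts to $\beta$ and weights clusters according to counts of very close matches. The lower bound combines moment matching on the graph of matches with information percolation. We also give valid confidence intervals.

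## 1 Introduction

### 1.1 Causal Effects of Policies Assigned to Clusters

Fishing rules apply to whole marine reserves, curricula to whole schools, and protocols to whole hospitals. Outcomes are recorded on sites, students and patients, and the clusters that adopt a policy often contain different kinds of units from those that do not.

Cui et al. (2022) studied this design for marine protected areas. They recommended matching units on both layers of covariates and correcting the remaining bias by regression. Among their open questions are the role of each layer and the handling of many unit-level covariates. These questions matter in their data: fifteen of seventeen covariates are measured on sites, and several remain imbalanced after matching. We ask how accurately the effect can be estimated by any method, and whether matching units is the way to reach that accuracy.

### 1.2 Previous Work: Covariate Adjustment in Observational Studies

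For $N$ independent units, Abadie and Imbens (2006) bounded the bias of matching by $N^{-1/d}$. Regression correction removes this bias given enough smoothness (Abadie and Imbens, 2011; Lin et al., 2023), and the limiting variance is known (Chen and Han, 2024). Robins et al. (2009) gave minimax lower bounds. Armstrong and Kolesár (2021) showed that matching is optimal over Lipschitz classes with a large constant, conditionally on the covariates. Recent lower bounds exploit an unknown, irregular covariate distribution (Zeng et al., 2024; Aronow and Lopatto, 2026; Hou and Li, 2026).

For cluster-level treatment, Ye et al. (2022) studied identification. Zubizarreta and Keele (2017) used matches between units to decide which clusters to pair. Ben-Michael et al. (2023) derived balancing weights that bound the conditional mean squared error. To our knowledge, no minimax rate in $(R,n)$ is available for this design.

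### 1.3 Our Contribution: A Minimax Strategy in Clustered Observational Studies

We determine the minimax exponents for all smoothness levels, dimensions and polynomial cluster sizes. They depend on a distinction that does not arise for unstructured data. If every kind of *unit* can be treated or untreated, the bias is governed by the sample size $Rn$. If every kind of *cluster* can be, it is governed by $Rn^2$ when $\beta\le d/4$, and there is a second regime when $\beta>d/4$. The condition on clusters holds in particular when treatment depends on cluster-level covariates alone and has overlap in them.

The estimator and the lower bound under overlap between clusters are the new results. The bounds under overlap between units, and the term $R^{-\beta/q}$, adapt arguments for unstructured data and are included for completeness.

Several tools are borrowed. Balancing regression residuals follows Athey et al. (2018) and Hirshberg and Wager (2021), and cross-fitting an undersmoothed regression follows Newey and Robins (2018). Bibaut et al. (2024) split groups in half to debias quadratic criteria with many weak instruments. Guédon and Vershynin (2016) applied Grothendieck's inequality to sparse random graphs. Our lower bound builds on moment matching (Wu and Yang, 2016; Zeng et al., 2024) and on the comparison of noisy channels with erasure channels (Polyanskiy and Wu, 2020).

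Section 2 explains the phenomenon informally. Section 3 gives the model and the estimator, Section 4 the rates, and Section 5 confidence intervals. Section 6 concludes. All proofs are in the Supplementary Material.

## 2 An Exploratory Calculation

Ignore cluster-level covariates and cut the covariate space into $D$ equal cubes. A unit shares its cube with about $Rn/D$ others, so the matching of units breaks down at $D\approx Rn$. A cluster has $n$ units and therefore takes part in about $Rn^2/D$ matches. Clusters remain connected long after almost every unit has lost its match.

Let $Q_r(k)$ be the probability that a unit of cluster $r$ falls in cube $k$. The number of matches between two clusters $r$ and $r'$ has mean $n^2\sum_kQ_r(k)Q_{r'}(k)$. The counts thus estimate the Gram matrix of the clusters' covariate distributions, and this matrix is all that is needed to find cluster weights that balance those distributions. Overlap between clusters guarantees that such weights exist. Once they are found, every outcome can be used, whether or not its unit was matched.

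A unit must not be counted as its own match. Doing so adds a term of order $D/(Rn)$ to the estimated squared imbalance. Without self-matches, the term that grows with $D$ is only of order $\{D/(Rn^2)\}^{1/2}$.

## 3 Notation, assumptions and estimands

### 3.1 Clustered Data

Clusters $r=1,\dots,R$ are independent and identically distributed. Each has covariates $Z_r\in[0,1]^q$, a treatment $A_r\in\{0,1\}$, and an unobserved *composition* $f_r$, which is a random probability density on $[0,1]^p$. Given $(Z_r,f_r,A_r)$, the unit-level covariates $X_{1r},\dots,X_{nr}$ are independent draws from $f_r$. Here $p\ge1$ and $q\ge0$. Write $d=p+q$, $N=Rn$ and $S_{ir}=(X_{ir},Z_r)$. The potential outcomes are
$$Y_{ir}(a)=\mu_a(S_{ir})+e_{ir}(a),$$
and we observe $(S_{ir},A_r,Y_{ir})$ with $Y_{ir}=Y_{ir}(A_r)$. Put $e_{ir}=e_{ir}(A_r)$. The estimand is $\tau=\mathbb E\{Y_{ir}(1)-Y_{ir}(0)\}$.

Fix $B>1$, $\eta\in(0,1/2)$ and $\beta,L,\sigma>0$.

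**Assumption 1.**

(i) Given $(Z_r,f_r,A_r,X_{1r},\dots,X_{nr})$, each $e_{ir}(a)$ has mean zero and variance at most $\sigma^2$.

(ii) $f_r\le B$, and $S_{ir}$ has a density with values in $[1/B,B]$.

(iii) $\mu_0$ and $\mu_1$ lie in the Hölder ball of smoothness $\beta$ and radius $L$. That is, their derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

Errors may be arbitrarily dependent within clusters. This includes the random intercept model $e_{ir}=\alpha_r+\epsilon_{ir}$ of Cui et al. (2022).

**Assumption 2** (Overlap between units). $\eta\le P(A_r=1\mid S_{ir})\le1-\eta$.

**Assumption 3** (Overlap between clusters). $\eta\le P(A_r=1\mid Z_r,f_r)\le1-\eta$.

Let $\mathcal P_{\rm unit}$ be the distributions satisfying Assumptions 1 and 2, and $\mathcal P_{\rm clus}$ those satisfying Assumptions 1 and 3. Averaging over $f_r$ shows that $\mathcal P_{\rm clus}\subset\mathcal P_{\rm unit}$. Treatment may depend on the unobserved composition in both classes.

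Throughout, $R\to\infty$, $n$ is even, and $2\le n\le R^{\bar\nu}$ for an arbitrary fixed $\bar\nu$. Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. When $q=0$, powers such as $R^{-\beta/q}$ are read as zero.

### 3.2 A Matched-Cluster Estimator

Fix an integer $\bar\beta\ge1$. Let $\mathbb V_j$ be the functions that are polynomials of degree less than $\bar\beta$ on each dyadic cube of side $h_j=2^{-j}$ in $[0,1]^d$. Let $\Pi_j(s,s')$ be the kernel of the orthogonal projection of $L^2([0,1]^d)$ onto $\mathbb V_j$. For $\bar\beta=1$ it is $h_j^{-d}$ times the indicator that $s$ and $s'$ share a cube.

Among the levels with $2^{jq}\le R/\log^2R$, let $j_0$ be the largest with $2^{jd}\le N/\log^2R$, and $j_1$ the largest with $2^{jd}\le Rn^2$. Set
$$\delta_j=n^{-1/2}+\Big(\frac{2^{jd}}{Rn^2}\Big)^{1/2}+\frac{2^{jq}}R,\qquad \mathcal K=\sum_{j=j_0}^{j_1}\delta_j^{-1}\Pi_j .$$
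Split $\{1,\dots,n\}$ into equal halves $I_1$ and $I_2$.

* **Step 1.** In each arm $a$ and each half, fit least squares in $\mathbb V_{j_0}$. Let $\hat\mu_a^{-i}$ be the fit from the half not containing $i$.
* **Step 2.** Let $\hat G$ be the symmetric part of the $R\times R$ matrix of weighted match counts
$$\frac4{N^2}\sum_{i\in I_1}\sum_{i'\in I_2}\mathcal K(S_{ir},S_{i'r'}).$$
* **Step 3.** Let $\hat\Lambda$ be a nonnegative diagonal matrix of least trace such that $\hat G+\hat\Lambda$ is positive semidefinite. For each arm, let $\hat w_a$ minimize $(w-\mathbf 1)^\top(\hat G+\hat\Lambda)(w-\mathbf 1)$ subject to $0\le w_r\le\mathbb I(A_r=a)/\eta$.
* **Step 4.** Compute
$$\hat\psi_a=\frac1N\sum_{r,i}\Big[\hat\mu_a^{-i}(S_{ir})+\hat w_{ar}\{Y_{ir}-\hat\mu_a^{-i}(S_{ir})\}\Big].$$
Let $\hat\tau$ be $\hat\psi_1-\hat\psi_0$, clipped to $[-R,R]$.

We take the minimum-norm fit in Step 1 and break ties measurably in Step 3. Step 3 consists of a semidefinite program and two convex quadratic programs. The only inputs are $\eta$ and $\bar\beta$. Step 4 has the form of bias-corrected matching, with cluster weights in place of the numbers of times that units are matched.

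## 4 Large Sample Properties

Define
$$\rho_{\rm unit}=R^{-\beta/q}+N^{-\beta/d},\qquad \rho_{\rm clus}=R^{-\beta/q}+N^{-\beta/d}n^{-\min(\beta/d,\,1/4)},$$
and let $\star$ stand for either subscript.

**Theorem 1.** *If $\beta\le\bar\beta$, then for all large $R$,*
$$\sup_{P\in\mathcal P_\star}\mathbb E|\hat\tau-\tau|\le C\{R^{-1/2}+(\log R)^C\rho_\star\}.$$

**Theorem 2.** *For all large $R$, with the infimum over all estimators,*
$$\inf_{\tilde\tau}\sup_{P\in\mathcal P_\star}\mathbb E|\tilde\tau-\tau|\ge c\{R^{-1/2}+e^{-C\sqrt{\log R}}\rho_\star\}.$$
*If $q\ge1$, the bound for $\mathcal P_{\rm clus}$ remains true when $f_r$ is required to be a function of $Z_r$, so that treatment depends on $Z_r$ alone.*

The same estimator therefore attains the optimal exponent in both classes and for every $\beta\le\bar\beta$. Comparing each term with $R^{-1/2}$ gives the sample sizes needed for the parametric rate.

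**Corollary 1.** *Let $n\asymp R^\nu$. If $\beta<q/2$, no cluster size permits root-$R$ estimation. If $q/2<\beta<d/2$, root-$R$ estimation over $\mathcal P_\star$ is possible for $\nu>\nu_\star$ and impossible for $\nu<\nu_\star$, where*
$$\nu_{\rm unit}=\frac{d-2\beta}{2\beta},\qquad \nu_{\rm clus}=\frac{d-2\beta}{2\beta+\min(2\beta,d/2)}.$$

Large clusters can thus compensate for any fixed number of unit-level covariates, but not for too many cluster-level ones. With six unit-level covariates, one cluster-level covariate and a Lipschitz regression, the threshold is $n=R^{5/4}$ under Assumption 3 and $n=R^{5/2}$ under Assumption 2.

Methods that pool the units do not obtain this gain. We show this for $q=0$, where cluster membership cannot be read from the covariates. Call $\tilde\tau=\sum\lambda_{ir}Y_{ir}$ *pooled* if its weights are computed from a randomly ordered list of the pairs $(X_{ir},A_r)$ with cluster labels deleted.

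**Theorem 3.** *Let $q=0$, and let $\tilde\tau$ be pooled with $\mathbb E(N\sum\lambda_{ir}^2)\le C_0$ throughout $\mathcal P_{\rm clus}$. Then, for large $R$ and a constant $c$ depending also on $C_0$,*
$$\sup_{P\in\mathcal P_{\rm clus}}|\mathbb E\tilde\tau-\tau|\ge cN^{-\beta/d}.$$

For nearest neighbor matching, the condition on the weights is the second-moment bound on match counts assumed by Cui et al. (2022). The theorem also covers matching with a pooled linear bias correction whose combined weights obey that bound. These estimators are polynomially suboptimal whenever $n\asymp R^\nu$ with $0<\nu<\nu_{\rm unit}$.

## 5 Variance Estimation

Before clipping, $\hat\tau=\sum\lambda_{ir}Y_{ir}$ with weights that depend only on covariates and treatments. Consider the sample effect $\tau_N=N^{-1}\sum_{r,i}(\mu_1-\mu_0)(S_{ir})$. Take any pilot fit with $N^{-1}\sum_{r,i}(\check\mu_{A_r}-\mu_{A_r})^2(S_{ir})\to0$ in probability, such as arm-specific means over about $\log R$ equal cubes. Define
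$$\hat T_r=\sum_i\lambda_{ir}\{Y_{ir}-\check\mu_{A_r}(S_{ir})\},\qquad \hat v^2=\sum_r\hat T_r^2 .$$

**Theorem 4.** *Let $P\in\mathcal P_{\rm clus}$, $\beta\le\bar\beta$, and $\rho_{\rm clus}\le R^{-1/2-c}$ for some $c>0$. Suppose that $e_{ir}=\alpha_r+\epsilon_{ir}$. Conditionally on the variables in Assumption 1(i), suppose that $e_{ir}$ has bounded fourth moment, and that $\alpha_r$ is uncorrelated with the $\epsilon_{ir}$ and has variance at least $\sigma_0^2>0$. Then*
$$(\hat\tau-\tau_N)/\hat v\xrightarrow{d}N(0,1),\qquad \hat v=O_p(R^{-1/2}).$$

Equivalently, one may bootstrap $\sum_r\hat T_r$ with independent standard normal multipliers attached to the clusters.

## 6 Discussion

The accuracy attainable in a clustered study is not determined by how closely its units can be matched. Very close matches, though rare, reveal which clusters have similar compositions, and Theorems 1 and 2 measure the value of that information. The gain arises from averaging over the sampling of units, so it does not conflict with bounds that maximize bias conditionally on the sampled covariates.

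The results have limits. The exponents are sharp, but the bounds on the nonparametric term differ by a factor $e^{O(\sqrt{\log R})}$. The model requires conditionally independent covariates within clusters, and composition may not affect a unit's mean outcome beyond $S_{ir}$. Theorem 4 concerns the sample effect. Finite-sample performance is not studied here, and the rate under a smooth cluster-level propensity score remains open.

## References

Abadie, A. and Imbens, G. W. (2006) Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74, 235–267.

Abadie, A. and Imbens, G. W. (2011) Bias-corrected matching estimators for average treatment effects. *J. Bus. Econ. Statist.*, 29, 1–11.

Ahlswede, R. and Gács, P. (1976) Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 4, 925–939.

Armstrong, T. B. and Kolesár, M. (2021) Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89, 1141–1177.

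Aronow, P. M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Athey, S., Imbens, G. W. and Wager, S. (2018) Approximate residual balancing. *J. R. Statist. Soc. B*, 80, 597–623.

Ben-Michael, E., Page, L. and Keele, L. (2023) Approximate balancing weights for clustered observational study designs. arXiv:2301.05275.

Bibaut, A., Kallus, N. and Lal, A. (2024) Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.

Chen, S. and Han, F. (2024) Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.

Cui, C., Yang, S., Reich, B. J. and Gill, D. A. (2022) Matching estimators of causal effects in clustered observational studies with application to quantifying the impact of marine protected areas on biodiversity. arXiv:2210.03890. Revised version, with Y. Zhang, in *J. Causal Inference* (2025).

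Guédon, O. and Vershynin, R. (2016) Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 165, 1025–1049.

Hirshberg, D. A. and Wager, S. (2021) Augmented minimax linear estimation. *Ann. Statist.*, 49, 3206–3227.

Hou, Y. and Li, Z. (2026) Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*. Springer.

Lin, Z., Ding, P. and Han, F. (2023) Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica*, 91, 2187–2217.

Newey, W. K. and Robins, J. M. (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Polyanskiy, Y. and Wu, Y. (2020) Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2, 1–24.

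Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. *Electron. J. Statist.*, 3, 1305–1321.

Wu, Y. and Yang, P. (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 3702–3720.

Ye, T., Westling, T., Page, L. and Keele, L. (2022) Nonparametric identification of causal effects in clustered observational studies with differential selection. arXiv:2206.10364.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024) Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zubizarreta, J. R. and Keele, L. (2017) Optimal multilevel matching in clustered observational studies. *J. Amer. Statist. Assoc.*, 112, 547–560.

---

# Supplementary Material

Section S1 proves Theorem 1, Section S2 proves Theorem 2, and Section S3 proves Theorems 3 and 4.

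## S1 Proof of Theorem 1

### S1.1 Preliminaries

Let $\mathcal F$ be generated by all $(Z_r,f_r,A_r)$, and let $\mathcal D$ be generated by $\mathcal F$ and all $X_{ir}$. Let $Q_r$ be the law of $S_{ir}$ given $\mathcal F$, and $\bar Q=R^{-1}\sum_rQ_r$. Let $\hat Q_r^{(1)}$ and $\hat Q_r^{(2)}$ be the empirical laws of the two halves of cluster $r$.

For a signed measure $\Delta$, write $\Delta(g)=\int g\,d\Delta$ and $\Pi_j\Delta=\int\Pi_j(\cdot,s')\Delta(ds')$. Then $\Delta(g)=\langle\Pi_j\Delta,g\rangle$ for $g\in\mathbb V_j$.

The kernel $\Pi_j$ vanishes unless its arguments share a cube of level $j$. For every such cube $k$,
$$|\Pi_j(s,s')|\le Ch_j^{-d},\qquad \|\mu_a-\Pi_j\mu_a\|_\infty\le Ch_j^\beta,\qquad Q_r(k)\le Bh_j^p. \tag{1}$$
The number of levels is $J=j_1-j_0+1\le C\log R$, and
$$h_{j_0}\le C\log^2R\,(N^{-1/d}+R^{-1/q}),\qquad h_{j_1}\le C\log^2R\,\{(Rn^2)^{-1/d}+R^{-1/q}\}. \tag{2}$$

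By Markov's inequality for polynomials, there is a constant integer $j_*$ with the following property. Every polynomial of degree less than $\bar\beta$ on a cube of level $j_0$ is, in absolute value, at least half its supremum norm throughout some subcube of level $j_0+j_*$.

Let $\mathcal E_0$ be the event that each level-$j_1$ cube of $[0,1]^q$ contains at most $2BRh_{j_1}^q$ of the $Z_r$. On $\mathcal E_0$,
$$\bar Q(k)\le Ch_j^d\quad\text{for every cube }k\text{ of level }j\le j_1. \tag{3}$$
For $t=1,2$, let $\mathcal E_t$ be the event that each cube of level $j_0+j_*$ contains between $cNh_{j_0}^d$ and $CNh_{j_0}^d$ units of each arm from half $t$. Then $\mathcal E=\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$ satisfies
$$P(\mathcal E^c)\le Ce^{-c\log^2R}. \tag{4}$$

For $\mathcal E_0$, this is Chernoff's bound. For $\mathcal E_t$, apply Chernoff's bound twice. First, the independent variables $\mathbb I(A_r=a)Q_r(k)$ are at most $Ch_{j_0}^p$ and, by Assumptions 1(ii) and 2, have mean of order $h_{j_0}^d$. Since $Rh_{j_0}^q\ge\log^2R$, their sum is of order $Rh_{j_0}^d$ outside an event of probability $2e^{-c\log^2R}$. Second, given $\mathcal F$, each count is a sum of independent indicators with mean of order $Nh_{j_0}^d\ge\log^2R$. A union bound over polynomially many cubes gives (4).

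### S1.2 Balance of the compositions

Put $\|\Gamma\|_{\infty\to1}=\max_{x,y\in[-1,1]^R}y^\top\Gamma x$ and $G_{rr'}=R^{-2}\iint\mathcal K\,dQ_r\,dQ_{r'}$. The matrix $G$ is positive semidefinite.

**Lemma S1.** *If the rows of $\Gamma$ are independent, then*
$$\mathbb E\|\Gamma\|_{\infty\to1}\le\sum_r\max_{x\in\{\pm1\}^R}\mathbb E|(\Gamma x)_r|+4\sum_{r'}\Big(\sum_r\mathbb E\Gamma_{rr'}^2\Big)^{1/2}.$$

*Proof.* We have $\|\Gamma\|_{\infty\to1}=\max_x\sum_r|(\Gamma x)_r|$. Subtract the means and apply symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). With independent fair signs $\zeta_r$, the expected maximum of the centered sum is at most
$$4\,\mathbb E\max_x\Big|\sum_r\zeta_r(\Gamma x)_r\Big|=4\sum_{r'}\mathbb E\Big|\sum_r\zeta_r\Gamma_{rr'}\Big|.$$
Jensen's inequality finishes the proof. ∎

**Lemma S2.** *On $\mathcal E_0$, $\mathbb E(\|\hat G-G\|_{\infty\to1}\mid\mathcal F)\le CJ$.*

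*Proof.* Condition on $\mathcal F$. It suffices to show that the error for the single kernel $\Pi_j$ has expected norm at most $C\delta_j$. Write $h=h_j$. Up to transposition and symmetrization, this error is the sum of two matrices of the form
$$\Gamma_{rr'}=R^{-2}(\hat Q_r^{(t)}-Q_r)(\Pi_jP_{r'}).$$
In the first, $t=1$ and $P_{r'}=\hat Q^{(2)}_{r'}$. In the second, $t=2$ and $P_{r'}=Q_{r'}$. Given the $P_{r'}$, the rows are independent, so Lemma S1 applies.

With $\bar P=R^{-1}\sum_rP_r$, the variance formula for empirical frequencies and (1) and (3) give
$$\mathbb E\sum_k\bar P(k)^2\le Ch^d+2/N,\qquad \mathbb E\sum_kP_{r'}(k)^2\le Bh^p+2/n. \tag{5}$$

For any sign vector $x$, the function $R^{-1}\sum_{r'}x_{r'}\Pi_jP_{r'}$ is bounded on cube $k$ by $Ch^{-d}\bar P(k)$. By Cauchy–Schwarz and (3), the first sum in Lemma S1 is therefore at most $Cn^{-1/2}\{h^{-d}\sum_k\bar P(k)^2\}^{1/2}$. By (5), its expectation is at most
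$$Cn^{-1/2}(1+h^{-d}/N)^{1/2}\le C\delta_j .$$

Similarly, given the $P_{r'}$,
$$\sum_r\mathbb E\Gamma_{rr'}^2\le\frac{2\,\bar Q\{(\Pi_jP_{r'})^2\}}{R^3n}\le\frac{Ch^{-d}}{R^3n}\sum_kP_{r'}(k)^2 .$$
By (5), the second sum in Lemma S1 has expectation at most $C\{h^{-q}/(Rn)+h^{-d}/(Rn^2)\}^{1/2}$. This is at most $C\delta_j$ because $h^{-q}\le R$. ∎

**Lemma S3.** *Under Assumption 3, $\gamma=\hat w_a-\mathbf 1$ satisfies $\mathbb E\{\mathbb I(\mathcal E_0)\,\gamma^\top G\gamma\}\le CJ$.*

*Proof.* Let $\mathcal M$ be the positive semidefinite matrices with diagonal entries at most one. Grothendieck's inequality states that $|\operatorname{tr}(\Gamma M)|\le2\|\Gamma\|_{\infty\to1}$ for $M\in\mathcal M$. The program defining $\hat\Lambda$ is strictly feasible, so semidefinite duality gives
$$\operatorname{tr}\hat\Lambda=\max_{M\in\mathcal M}\operatorname{tr}(-\hat GM)\le\max_{M\in\mathcal M}\operatorname{tr}\{(G-\hat G)M\}\le2\|\hat G-G\|_{\infty\to1}.$$

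The weights $w_r^*=\mathbb I(A_r=a)/P(A_r=a\mid Z_r,f_r)$ are feasible in Step 3. Put $\gamma^*=w^*-\mathbf 1$. The entries of $\gamma$ and $\gamma^*$ are bounded by $1/\eta$, and $\gamma^\top\hat G\gamma\le\gamma^{*\top}(\hat G+\hat\Lambda)\gamma^*$. Hence
$$\gamma^\top G\gamma\le\gamma^{*\top}G\gamma^*+C\|\hat G-G\|_{\infty\to1}.$$

Given all $(Z_r,f_r)$, the matrix $G$ is fixed and the $\gamma_r^*$ are independent with mean zero. By (1), $\iint\Pi_j\,dQ_r\,dQ_r\le Ch_j^{-q}$. Thus
$$\mathbb E\,\gamma^{*\top}G\gamma^*\le C\,\mathbb E\operatorname{tr}G\le C\sum_j\frac{h_j^{-q}}{R\delta_j}\le CJ.$$
Lemma S2 completes the proof. ∎

### S1.3 Variance and bias

By (4) and the clipping, the event $\mathcal E^c$ contributes $o(R^{-1/2})$ to the risk. For $R\ge2L$, clipping can only reduce the error, so we analyze the unclipped estimator on $\mathcal E$.

Fix $a$. Then $\hat\psi_a$ is the average of two symmetric terms. Consider the one that fits the regression on $I_1$ and evaluates it on $I_2$.

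*The regression.* On $\mathcal E_1$, any polynomial $g$ of degree less than $\bar\beta$ on a level-$j_0$ cube satisfies $\sum g(S_{ir})^2\ge cNh_{j_0}^d\|g\|_\infty^2$, where the sum runs over the first-half units of arm $a$ in that cube. The reproducing kernel of the least squares fit is therefore at most $C/(Nh_{j_0}^d)$ on the diagonal, and hence everywhere by Cauchy–Schwarz.

So the fitted value at any point is a combination of at most $CNh_{j_0}^d$ outcomes, with coefficients at most $C/(Nh_{j_0}^d)$. Let $\tilde\mu\in\mathbb V_{j_0}$ be the fit to the noiseless outcomes $\mu_a(S_{ir})$. The fit reproduces $\mathbb V_{j_0}$, so by (1),
$$\|\mu_a-\tilde\mu\|_\infty\le Ch_{j_0}^\beta\quad\text{on }\mathcal E_1. \tag{6}$$

*The variance.* On $\mathcal E_2$, each fitted cube is evaluated at no more than $CNh_{j_0}^d$ points. Since the cluster weights are bounded, every outcome has coefficient at most $C/N$. Combining the arms and halves, on $\mathcal E$ we have
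$$\hat\tau-\tau_N=\sum_{r,i}\lambda_{ir}e_{ir}+\mathrm{Bias},\qquad |\lambda_{ir}|\le C/N, \tag{7}$$
where the $\lambda_{ir}$ and $\mathrm{Bias}$ are $\mathcal D$-measurable. The sum has conditional variance at most $\sigma^2\sum_r(\sum_i|\lambda_{ir}|)^2\le C/R$. Also $\mathbb E|\tau_N-\tau|\le2LR^{-1/2}$.

*The bias.* Put $g=\mu_a-\tilde\mu$ and $\gamma=\hat w_a-\mathbf 1$. The term under consideration contributes $R^{-1}\sum_r\gamma_r\hat Q_r^{(2)}(g)$ to the bias. By (6) this is at most $Ch_{j_0}^\beta$ in absolute value. With (2), this proves the theorem for $\mathcal P_{\rm unit}$.

Now impose Assumption 3 and put $\Delta=R^{-1}\sum_r\gamma_rQ_r$. The contribution differs from $\Delta(g)$ by at most $CR^{-1}\sum_r|(\hat Q_r^{(2)}-Q_r)(g)|$. Given $\mathcal F$, both $g$ and $\mathcal E_1$ are independent of the second half. The expectation of this difference on $\mathcal E_1$ is therefore at most $Ch_{j_0}^\beta n^{-1/2}$.

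Write $g=\sum_{j=j_0}^{j_1}g_j+(\mu_a-\Pi_{j_1}\mu_a)$, where $g_{j_0}=\Pi_{j_0}\mu_a-\tilde\mu$ and $g_j=\Pi_j\mu_a-\Pi_{j-1}\mu_a$ for $j>j_0$. Then $g_j\in\mathbb V_j$ and $\|g_j\|_\infty\le Ch_j^\beta$. Since $\gamma^\top G\gamma=\sum_j\delta_j^{-1}\|\Pi_j\Delta\|_2^2$,
$$|\Delta(g)|\le C\sum_jh_j^\beta\|\Pi_j\Delta\|_2+Ch_{j_1}^\beta\le C\Big(\sum_jh_j^{2\beta}\delta_j\Big)^{1/2}(\gamma^\top G\gamma)^{1/2}+Ch_{j_1}^\beta .$$

The three parts of $h_j^{2\beta}\delta_j$ are bounded as follows.

1. The first is at most $h_{j_0}^{2\beta}n^{-1/2}$.
2. The second is $h_j^{2\beta-d/2}(Rn^2)^{-1/2}$. If $\beta\le d/4$, it is at most $(Rn^2)^{-2\beta/d}$, because $h_j^{-d}\le Rn^2$. If $\beta>d/4$, it is largest at $j_0$, where it is at most $h_{j_0}^{2\beta}n^{-1/2}$.
3. The third is $h_j^{2\beta-q}/R$. It is at most $R^{-2\beta/q}$ if $q\ge2\beta$, and at most $R^{-1-c}$ otherwise.

Both $(Rn^2)^{-\beta/d}$ and $N^{-\beta/d}n^{-1/4}$ are at most $\rho_{\rm clus}$. Lemma S3 and (2) now give
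$$\mathbb E\{\mathbb I(\mathcal E)\,|\mathrm{Bias}|\}\le C(\log R)^C\rho_{\rm clus}+CR^{-1/2-c}. \tag{8}$$
This proves the theorem for $\mathcal P_{\rm clus}$. ∎

## S2 Proof of Theorem 2

Put $m=\lceil\sqrt{\log N}\rceil\le C\sqrt{\log R}$ and $K=e^{6m}$. Fix $c_0\in(0,1/4]$, small in terms of $B$ and $\eta$.

We use the method of two fuzzy hypotheses. Let $H$ be a fair sign that selects one of two priors on the model. Suppose the prior means of $\tau$ differ by $\Omega$, the prior standard deviations are $o(\Omega)$, and the mutual information between $H$ and the data tends to zero. Then every test of $H$ errs with probability at least $1/2-o(1)$, so every estimator has maximal risk at least $c\Omega$.

### S2.1 Two moment problems

**Lemma S4.**

*(a) There are a random variable $W\in[1,1+c_0]$ and a function $\chi$ with $|\chi|\le1/2$ such that $\mathbb E\{W^j\chi(W)\}=0$ for $2\le j\le m$, and $\kappa=\mathbb E\{W\chi(W)\}\ge e^{-Cm}$.*

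*(b) There are $\omega_0^\pm,\dots,\omega_m^\pm\in[1/2,1]$ such that $\sum_l(\omega_l^+)^j=\sum_l(\omega_l^-)^j$ for $0\le j\le m$, and $|\sum_l1/\omega_l^+-\sum_l1/\omega_l^-|\ge e^{-Cm}$.*

*Proof.* (a) Let $W$ be uniform on the points $w_i=1+ic_0/(m-1)$, $0\le i<m$, and set
$$\chi(w_i)=(-1)^i\binom{m-1}{i}2^{-m}w_i^{-2}.$$
A finite difference of order $m-1$ annihilates polynomials of degree at most $m-2$, which gives the vanishing moments. Moreover,
$$\sum_i(-1)^i\binom{m-1}i\frac1{w_i}=\frac{(m-1)!\,\{c_0/(m-1)\}^{m-1}}{\prod_iw_i}\ge e^{-Cm}.$$

(b) Let $\Psi$ be the Chebyshev polynomial of degree $m+1$, and take the roots of $\Psi(4\omega-3)\mp1/2$. They lie in $[1/2,1]$. The two polynomials differ only in the constant term, so Newton's identities give equal power sums up to order $m$. The sums of reciprocal roots are $-4\Psi'(-3)/\{\Psi(-3)\mp1/2\}$. They differ by at least $36^{-(m+1)}$, because $|\Psi'(-3)|\ge1$ and $|\Psi(-3)|\le6^{m+1}$. ∎

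### S2.2 A family of distributions

Partition $[0,1]^d$ into cubes $k$ of side $h$, with $1/h$ an integer. Cut each cube along the first coordinate of $X$ into four equal slabs. Call two of them *active* and two *inactive*, and within each pair give the slabs signs $b=\pm1$. Let $u$ denote rescaled position within a slab. Fix a smooth function $0\le\varphi(u)\le1$, supported in the interior of the slab, with mean $\bar\varphi>0$.

Let $Z_r$ be uniform. Take $W_k\in[1,1+c_0]$, signs $V_k$, a number $\theta\in(0,1]$, and $t_{rk}\in[-1,1]$ determined by a cluster type independent of $Z_r$. On the cubes lying over $Z_r$, set
$$(f_r,\ \mu_1)=\begin{cases}\big(W_k(1+b\,\theta c_0t_{rk}),\ \ b\,V_kc_1h^\beta\varphi(u)\big)&\text{on active slab }b,\\[2pt] (2-W_k,\ \ 0)&\text{on inactive slabs.}\end{cases} \tag{9}$$
Let $\mu_0=0$ and let the errors be independent $N(0,\sigma^2)$. For small $c_1$, Assumption 1 holds.

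Every cube over $Z_r$ has probability exactly $h^p$ under $f_r$. Thus the $Z_r$, the cube of each unit and the positions $u$ are independent of all parameters and cluster types. Integration gives
$$\tau=\tfrac12c_0c_1\bar\varphi\,\theta h^\beta\cdot h^d\sum_kW_kV_k\,\mathbb E(t_{rk}), \tag{10}$$
where the expectation is over the cluster type.

### S2.3 The bound under overlap between clusters

Take $\theta\in\{1,n^{-1/4}\}$ and $1/h=\lceil(KRn^2\theta^4)^{1/d}\rceil$. We show that the minimax risk is at least $c\,\theta h^\beta e^{-Cm}$. The two choices of $\theta$ then yield $(Rn^2)^{-\beta/d}e^{-Cm}$ and $N^{-\beta/d}n^{-1/4}e^{-Cm}$, and the larger is the required term.

We may assume $Rh^q\ge1$. Otherwise $\theta h^\beta<R^{-\beta/q}$, and the bound for that term in Section S2.4 suffices.

**Step 1: the priors.** Write $\omega_l=\omega_l^H$. Independently for each cube, draw a uniform label $l_k\in\{0,\dots,m\}$, a fair sign $D_k$, and $W_k$ as in Lemma S4. Then draw a sign $\xi_k$ with conditional probabilities
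$$\tfrac12\{1+\xi_k\chi(W_k)/\omega_{l_k}\}, \tag{11}$$
and put $V_k=D_k\xi_k$.

The type of cluster $r$ consists of a label $l_r'$ and a sign $U_r$, with
$$P(l'_r=l,\,U_r=U,\,A_r=a)=\frac{1+(1-a)c_0U/\omega_l}{4(m+1)},\qquad t_{rk}=\omega_{l_k}D_kU_r\,\mathbb I(l'_r=l_k).$$
Given its type, a cluster is treated with probability $1/(2+c_0U_r/\omega_{l'_r})$. So Assumption 3 holds.

Here $\mathbb E(t_{rk})=c_0D_k/\{2(m+1)\}$. By (10), $\tau$ is a constant multiple of $\theta h^\beta(m+1)^{-1}h^d\sum_kW_k\xi_k$. The prior mean of $W_k\xi_k$ is $\kappa(m+1)^{-1}\sum_l1/\omega_l$. By Lemma S4, the two prior means of $\tau$ differ by at least $\theta h^\beta e^{-Cm}$. The standard deviations are at most $C\theta h^\beta N^{-1/2}$, which is of smaller order.

**Step 2: passing to erasures.** Index the units by a single index $i$, and let $r(i)$ be the cluster of unit $i$. Replace $Y_i$ by $\tilde Y_i=b_iY_i$, which loses no information. Its conditional mean is $V_kc_1h^\beta\varphi(u_i)$ for an active treated unit and zero otherwise, and its noise is independent of $b_i$.

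We may generate $b_i=b_i^*\zeta_i$. Here $b_i^*$ is a sign with mean $c_0t_{r(i)k}$ for an active unit and mean zero for an inactive one. The $\zeta_i$ are signs with mean $\theta$, independent of each other and of everything else.

The strong data processing inequality for the binary symmetric channel (Ahlswede and Gács, 1976) states that
$$I(H;b_i\mid O)\le\theta^2I(H;b_i^*\mid O)$$
whenever $\zeta_i$ is independent of $(H,O,b_i^*)$. The right side is the information obtained by seeing $b_i^*$ with probability $\theta^2$ and an erasure otherwise.

Apply this to one unit at a time, with $O$ denoting all other observations. The information about $H$ is then at most that in the *erased experiment*. In it, each unit is independently *retained* with probability $\theta^2$, the sign $b_i^*$ is shown for retained units only, and all other observations are unchanged.

The *skeleton* consists of the $Z_r$, the cubes, the positions $u_i$ and the retention indicators. It is independent of $H$, of the cube variables, and of the cluster types and treatments.

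**Step 3: the skeleton has small components.** Call a retained unit *linked* if its cube contains another retained unit. Join two clusters if they have retained units in a common cube. Call the skeleton *good* if no cube contains more than $m$ units and no connected component contains more than $m$ linked units.

By Chernoff's bound, with probability tending to one, each of the $h^{-q}$ cubes of $[0,1]^q$ contains at most $\bar R=6Rh^q\log R$ of the $Z_r$. Condition on such $Z_r$. With $\lambda=6K^{-1}\log R$, we have
$$\bar Rnh^p\le\bar Rn^2\theta^4h^p\le\lambda .$$
Some cube contains more than $m$ units with probability at most $N\lambda^m\to0$.

To explore a component, start with one visited cluster and an empty list. At each step do one of the following, and mark the clusters of listed units as visited:

* list a new retained unit that lies in the cube of a listed unit;
* list two new retained units that share a cube, the first belonging to a visited cluster.

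If neither move is possible, all linked units of the component have been listed. A component with more than $m$ linked units therefore allows $m'=\lceil m/2\rceil$ steps.

Before each of these steps, at most $2m'$ units are listed and at most $m'$ clusters are visited. Each move involves new units, whose cubes and retention indicators are independent of those already listed. The expected numbers of moves of the two kinds are thus at most $2m'\bar Rnh^p$ and $m'\bar Rn^2\theta^4h^p$.

The expected number of explorations of length $m'$ is at most $R(3m'\lambda)^{m'}\le Re^{-2m^2}\to0$. So the skeleton is good with probability tending to one.

**Step 4: on a good skeleton the likelihoods agree.** Call a quantity *free* if it is a function of the erased data that is the same under both hypotheses. Given the skeleton, the likelihood is
$$\mathbb E^0\Big[\prod_r\tfrac12\{1+(1-A_r)c_0U_r/\omega_{l'_r}\}\prod_k\Phi_k\Big]. \tag{12}$$
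Here $\mathbb E^0$ averages over independent uniform types $(l_r',U_r)$. The factor $\Phi_k$ is the prior average over $(l_k,D_k,W_k,\xi_k)$ of the product of the factors of the units in cube $k$.

Up to free multiples, an inactive unit has factor $1-W_k/2$, and an active unit has factor
$$(W_k/2)\,(g_i+g_i'V_k)\,\pi_i .$$
In this expression $g_i+g_i'V_k$ is the density of $\tilde Y_i$, with $g_i$ and $g_i'$ free and $g_i'=0$ for controls. Also $\pi_i=1+c_0b_i^*t_{r(i)k}$ if $i$ is retained, and $\pi_i=1$ otherwise.

Split $\Phi_k=\Phi_k^{(0)}+\Phi_k^{(1)}$ according to the two terms in (11). In both parts, $\xi_k$ is averaged as an independent fair sign.

In $\Phi_k^{(0)}$, the variables $W_k$, $V_k$ and $(l_k,D_k)$ are independent. Expand $\prod\pi_i$ and average over $(l_k,D_k)$. This shows that $\Phi_k^{(0)}$ is a linear combination, with free coefficients, of $1$ and the *links*
$$\sum_l\omega_l^{|\mathcal J|}\prod_{i\in\mathcal J}U_{r(i)}\mathbb I(l'_{r(i)}=l).$$
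Here $\mathcal J$ ranges over nonempty sets of retained active units in $k$ of even size. All units in such a set are linked.

The part $\Phi_k^{(1)}$ carries the weight $\xi_k\chi(W_k)/\omega_{l_k}$. There are three cases.

* If no unit is active, it vanishes on averaging $\xi_k$.
* If at least two units are active, $\chi(W_k)$ multiplies a polynomial in $W_k$ whose monomials have degrees between $2$ and $m$. It vanishes by Lemma S4(a).
* If exactly one unit $i$ is active, averaging $W_k$ gives $\kappa/2$, and averaging $\xi_k$ gives $g_i'D_k$. The average of $D_k\pi_i/\omega_{l_k}$ is $c_0b_i^*U_{r(i)}/(m+1)$ if $i$ is retained, and zero otherwise.

Thus $\Phi_k^{(1)}$ is either zero or a free multiple of $U_r$ for a **treated** cluster $r$.

Now expand (12). Apart from a free coefficient, each term is a product of links, factors $U_r$ for treated clusters, and factors $U_r/\omega_{l'_r}$ for distinct control clusters. Group the clusters into classes connected by the links in that term. The average $\mathbb E^0$ factorizes over these classes.

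Consider a class whose links contain $n_1$ units in total and which carries $n_2$ control factors. Its average over signs vanishes unless each control cluster carrying a factor has a unit in a link. So we may assume $n_2\le n_1$. Goodness gives $n_1\le m$.

The links force all labels in the class to be equal. Its average over labels is therefore a free multiple of $\sum_l\omega_l^{n_1-n_2}$. Since $0\le n_1-n_2\le m$, Lemma S4(b) shows that this is the same under both hypotheses.

The erased data are thus independent of $H$ given a good skeleton. Their information about $H$ is at most $\log2$ times the probability that the skeleton is not good. This tends to zero by Step 3, and the bound follows.

**Step 5: treatment depending on $Z_r$ alone.** Suppose $q\ge1$. Cut the first coordinate of $Z$ into many equal intervals. As part of the prior, give these intervals independent types with the marginal law in Step 1. Each cluster takes the type of its interval and is treated with the corresponding probability. Now $f_r$ is a function of $Z_r$.

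Let the number of intervals tend to infinity with $R$ fixed. The probability that two clusters share an interval tends to zero, so the law of the data converges in total variation to the law above. By the law of large numbers, $\tau$ converges in probability to (10). The same lower bound follows.

### S2.4 The remaining terms

*The term $N^{-\beta/d}$ for $\mathcal P_{\rm unit}$.* Use (9) with $\theta=1$ and $1/h=\lceil(KN)^{1/d}\rceil$, again assuming $Rh^q\ge1$. Let $A_r$ be a fair coin and $t_{rk}=(1-A_r)D_k$. Replace (11) by $\{1+H\xi_k\chi(W_k)\}/2$, and keep $V_k=D_k\xi_k$. The propensity score given $S_{ir}$ is $1/2$ or $1/(2\pm c_0)$, so Assumption 2 holds.

By (10), the prior means of $\tau$ are $\pm c\kappa h^\beta$, and the standard deviations are negligible. As in Step 3, with probability tending to one no cube contains more than $m$ units. On that event, $\Phi_k^{(0)}$ does not involve $H$, and $\Phi_k^{(1)}=0$. Indeed, a sole active unit is either a control, with $g_i'=0$, or treated, with $t_{rk}=0$. The data are then independent of $H$, which gives the bound $cN^{-\beta/d}e^{-Cm}$.

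*The term $R^{-\beta/q}$.* For $q\ge1$, apply the preceding construction on $[0,1]^q$, with clusters in the role of units and $1/h=\lceil(KR)^{1/q}\rceil$. Thus (9) now defines the density of $Z_r$ given $A_r$, and a function $\mu_1$ of $Z_r$ alone. Let $f_r\equiv1$ and $e_{ir}=\alpha_r\sim N(0,\sigma^2)$. These distributions lie in $\mathcal P_{\rm clus}$, and the data reduce to $R$ independent observations.

Some cube contains more than $m$ observations with probability at most $RK^{-m}\to0$. The prior standard deviation of $\tau$ is $O(h^\beta R^{-1/2})$. The same argument gives $cR^{-\beta/q}e^{-Cm}$.

*The term $R^{-1/2}$.* Take uniform covariates, fair-coin treatment, $e_{ir}=\alpha_r\sim N(0,\sigma^2)$, $\mu_0=0$ and $\mu_1=\pm cR^{-1/2}$. The two laws have bounded Kullback–Leibler divergence, so Le Cam's two-point bound applies.

Taking the largest of these bounds proves Theorem 2. ∎

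## S3 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Use (9) with $W_k=1$, $\theta=1$, independent fair signs $V_k$, and $t_{rk}=U_rV_k$. Let $P(U_r=U,A_r=a)=\{1+(1-a)c_0U\}/4$. These distributions lie in $\mathcal P_{\rm clus}$. Take $1/h=\lceil(K_0N)^{1/d}\rceil$ for a large constant $K_0$. By (10), $\tau=c_0^2c_1\bar\varphi h^\beta/4$ for every choice of signs.

For a treated active unit in cube $k$, let $y_i$ be the conditional expectation of $b_iV_k$ given the unlabeled list. Averaging over the signs and using Cauchy–Schwarz,
$$|\mathbb E\tilde\tau|\le c_1h^\beta C_0^{1/2}\Big(N^{-1}\mathbb E\sum_iy_i^2\Big)^{1/2}.$$
Units that share their cube contribute at most $Nh^d\le1/K_0$ to the quantity in parentheses.

Let $\mathcal L$ be the set of treated active units that are alone in their cubes. Given the list, the cluster labels and the types, $b_iV_k$ has mean $c_0U_{r(i)}$ for $i\in\mathcal L$. After averaging over the $V_k$, the likelihood is unchanged by permuting the cluster labels within $\mathcal L$. Hence $y_i=c_0\mathbb E(\bar U\mid\text{list})$ for $i\in\mathcal L$, where $\bar U$ is the average of $U_{r(i)}$ over $\mathcal L$.

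Given the treatments, labels, cubes and activity indicators, the signs $U_r$ of treated clusters are independent and fair. Each cluster has at most $n$ units in $\mathcal L$, so
$$\mathbb E\sum_{i\in\mathcal L}y_i^2\le\mathbb E(|\mathcal L|\bar U^2)\le n.$$
Therefore $|\mathbb E\tilde\tau|\le c_1h^\beta C_0^{1/2}(1/K_0+1/R)^{1/2}\le\tau/2$ for large $K_0$ and $R$. Some choice of signs has bias at least $\tau/2\ge cN^{-\beta/d}$ in absolute value. ∎

**Proof of Theorem 4.** Let $T_r=\sum_i\lambda_{ir}e_{ir}$ and $v^2=\sum_r\mathbb E(T_r^2\mid\mathcal D)$. By (4), (7) and (8), $\hat\tau-\tau_N=\sum_rT_r+o_p(R^{-1/2})$, and clipping occurs with probability tending to zero.

On $\mathcal E$, adding a constant to all treated outcomes adds that constant to the unclipped estimator. So the treated weights sum to one, and
$$C/R\ge v^2\ge\sigma_0^2\sum_r\Big(\sum_i\lambda_{ir}\Big)^2\ge\sigma_0^2/R.$$
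Given $\mathcal D$, the $T_r$ are independent and centered, with $\mathbb E(T_r^4\mid\mathcal D)\le CR^{-4}$. Lyapunov's theorem gives $\sum_rT_r/v\xrightarrow{d}N(0,1)$. Chebyshev's inequality gives $\sum_rT_r^2/v^2\to1$ in probability. Finally, by Cauchy–Schwarz and (7),
$$\sum_r(\hat T_r-T_r)^2\le\frac C{RN}\sum_{r,i}(\check\mu_{A_r}-\mu_{A_r})^2(S_{ir})=o_p(1/R).$$
Hence $\hat v/v\to1$ in probability, and Slutsky's lemma completes the proof. ∎
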